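# Reinforcement Learning for an Unstable Linear-Quadratic Control Problem with Rich Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear-quadratic (LQ) problem whose state is seen only through nonlinear observations, with a decoder known to lie in a class $\Phi$. Earlier polynomial sample complexity bounds for this problem assume stable and controllable dynamics, Gaussian noise, and observations that are independent given the states. We remove all four assumptions. Our algorithm finds a policy that is near-optimal with high probability. The number of episodes and the size of every input are polynomial in the horizon, the dimensions, $\log|\Phi|$, the inverse accuracy, and the norms of the system and Riccati matrices. The result allows arbitrary temporally correlated distractors. An example shows that a guarantee on the expected cost, in contrast, needs exponentially many episodes.

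## 1 Introduction

The theory of reinforcement learning (RL) with rich observations assumes that a large observation encodes a small latent state. Du et al. (2019) treated finite latent spaces. Mhammedi et al. (2020) introduced the continuous analogue, in which the latent state follows an unknown LQ system, and gave an oracle-efficient algorithm with polynomial sample complexity. Their analysis assumes that the system is open-loop stable and controllable, that the noise is Gaussian, and that each observation is drawn afresh given the current state.

Efroni et al. (2022a) pointed out that the last assumption fails when observations contain temporally correlated distractors, and they solved the case of finite, nearly deterministic latent dynamics. Levine et al. (2024) studied deterministic latent dynamics with fast-mixing distractors. Mhammedi et al. (2024) allowed stochastic finite latent dynamics, but needed a simulator that can be reset. Efroni et al. (2022b) handled irrelevant coordinates in fully observed linear systems.

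To our knowledge, it has remained open whether an *unstable* LQ system can be learned from rich observations in polynomially many episodes, even without distractors. The difficulty is circular. The learner needs a good decoder to keep the state bounded. It needs a bounded state to see the effect of an input in the later costs, since otherwise the cost is dominated by exponentially amplified noise.

We show that polynomially many episodes suffice, and that the inputs can be kept polynomially bounded throughout. The system may be time-varying, and the state cost may be purely terminal. No stabilizing controller is given.

The main tool is a voting controller. It either attains the cost predicted by a quantile of the surviving hypotheses, or refutes an inverse-polynomial fraction of them. Two facts make this possible.

- A hypothesis that *overestimates* the optimal cost is refuted by any trajectory that does better, even if nobody follows its advice.
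- Hypotheses whose optimal inputs differ by $D$ can be separated at first order in $D$ by a small perturbation. Following the wrong one loses only order $D^2$.

We combine this controller with a continuation that slowly raises the weight of the state cost.

Several ingredients have precedents. Counting refutations comes from the halving algorithm (Littlestone, 1988). Continuation in the discount factor was used to stabilize fully observed systems by Lamperski (2020) and Perdomo et al. (2021). Fitting one time step after another is the forward training of Ross and Bagnell (2010). Tian et al. (2023) learned state representations from costs for linear Gaussian observations.

Section 2 states the model and the main theorems, and Section 3 applies them to exogenous distractors. Section 4 constructs the algorithm. Section 5 gives the example on expected cost, and Section 6 concludes. Proofs are in the appendices.

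## 2 Formulation

An episode follows the system

$$
s_{t+1}=A_ts_t+B_tu_t+w_t,\qquad t=0,\dots,H-1,
$$

with state $s_t\in\mathbb R^d$ and input $u_t\in\mathbb R^m$. The costs are $c_t=s_t'Q_ts_t+u_t'R_tu_t$ for $t<H$, and $c_H=s_H'Q_Hs_H$. We set $u_H=0$. The learner sees an observation $x_t$, chooses $u_t$, and then sees $c_t$. It does not see $s_t$ and does not know the matrices.

Let $P_H=Q_H$ and define

$$
\begin{aligned}
G_t&=R_t+B_t'P_{t+1}B_t,\qquad z_t=-G_t^{-1}B_t'P_{t+1}A_ts_t,\\
P_t&=Q_t+A_t'P_{t+1}A_t-A_t'P_{t+1}B_tG_t^{-1}B_t'P_{t+1}A_t.
\end{aligned}
$$

We make three assumptions.

**(A1)** $Q_t\succeq0$ and $R_t\succeq I$. The operator norms of $A_t,B_t,Q_t,R_t,P_t$ are at most a known $L\ge1$.

**(A2)** $|s_0|\le1$ and $|w_t|\le1$. The noise $w_t$ has mean zero given everything generated before it, including $x_t$ and $u_t$.

**(A3)** A known finite class $\Phi$ contains a decoder $\phi^\star$ with $\phi^\star(x_t)=s_t$, whatever inputs are used.

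Apart from (A3), the law of $x_t$ may depend arbitrarily on the past of the episode and on hidden variables. Episodes are independent runs of the same environment. The bound on $P_t$ is a quantitative form of stabilizability. It allows the products $A_t\cdots A_0$ to grow exponentially.

Write $|v|_G^2=v'Gv$. Completing the square gives

$$
c_t+|A_ts_t+B_tu_t|^2_{P_{t+1}}=|s_t|^2_{P_t}+|u_t-z_t|_{G_t}^2. \tag{1}
$$

The *excess cost* of an episode is

$$
\Delta=\sum_{t=0}^{H-1}|u_t-z_t|_{G_t}^2 .
$$

When the law of the noise does not depend on the policy, (1) shows that $\mathbb E^\pi\Delta$ is the usual suboptimality of $\pi$.

**Theorem 1.** *Assume (A1)–(A3). Let $\varepsilon,\delta\in(0,1/2]$ and $\iota=\log(2HmdL/\varepsilon)$. Algorithm 1 uses*

$$
O\!\left(\frac{H^{14}m^{12}L^{24}\,\iota}{\varepsilon}\left(\log\frac{|\Phi|}{\delta}+H^2(d+m)^2\iota\right)\right)
$$

*episodes, and all its inputs have norm $O(H^7m^7L^{18}/\varepsilon)$. With probability at least $1-\delta$, it returns a policy $u_t=\hat\pi_t(x_t)$ such that*

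$$
\mathbb E^{\hat\pi}\min\{\Delta,1\}\le\varepsilon .
$$

*Proof.* See Appendix D. □

The next theorem restates the guarantee in terms of realized cost. Let $\mathcal C$ be the total cost of an episode. Let $\mathcal C^\star$ be the total cost of the optimal state feedback for the same initial state and noise sequence.

**Theorem 2.** *Let $\varepsilon_1,\varepsilon_2\in(0,1/2]$, and run Algorithm 1 with $\varepsilon=\varepsilon_1^2\varepsilon_2$. With probability at least $1-\delta$, its output satisfies*

$$
\mathbb P^{\hat\pi}\left(\left|\sqrt{\mathcal C}-\sqrt{\mathcal C^\star}\right|>\varepsilon_1\right)\le\varepsilon_2 .
$$

*Proof.* See Appendix E. □

## 3 LQ Model with Exogenous Distractors

Suppose that $x_t=g_t(s_t,y_t)$, where $g_t$ is unknown and $(y_t)$ is a hidden process independent of $s_0$ and the noise. For example, $x_t$ may be an image of a mechanical system and $y_t$ a moving background. We place no restriction on the dimension, dynamics or mixing time of $y_t$.

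This is the LQ counterpart of the model of Efroni et al. (2022a). When the $y_t$ are independent, it is the observation model of Mhammedi et al. (2020).

**Proposition 1.** *In this model, assume (A1) and (A3). Let $s_0,w_0,\dots,w_{H-1}$ be independent centered Gaussian vectors with covariances at most $I$. Then, with probability at least $1-\delta$, one can learn a policy with $\mathbb E^{\hat\pi}\min\{\Delta,1\}\le\varepsilon$. The number of episodes and the input norms are polynomial in $H,m,d,L,\log(|\Phi|/\delta)$ and $1/\varepsilon$.*

*Proof.* See Appendix E. □

## 4 Reinforcement Learning Algorithm

For a small absolute constant $c_0$, set

$$
\begin{gathered}
\theta=\frac{c_0\varepsilon}{H^6m^6L^{14}},\qquad \gamma=\frac{\theta}{4H},\qquad r=\frac1{8H\sqrt m},\qquad \psi=\frac{100\theta}{r},\qquad \sigma=\frac{16mL}{\gamma},\\
\Gamma=2L^3,\qquad U=15\Gamma\sigma,\qquad \beta=\frac1{16H},\qquad \alpha=\frac{\beta}{6m},\qquad p_t=\frac14-2t\beta .
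\end{gathered}
$$

We take $c_0$ small enough that

$$
\theta\le\frac{r^2}{2\cdot10^4H},\qquad\text{so that}\qquad H\psi^2\le\frac\theta2,\qquad H(2\gamma+\psi^2)\le\theta. \tag{2}
$$

**Levels.** The cost at level $j=0,1,\dots,K$ is

$$
c_t^j=|u_t|^2+e^{-j\gamma}\left(c_t-|u_t|^2\right).
$$

The learner can compute it. Each level is an LQ problem satisfying (A1). Level $0$ is the original problem, and $K$ will be so large that the zero input is nearly optimal at level $K$.

**Hypotheses.** A hypothesis $f$ consists of a decoder $\phi$ and a system satisfying (A1). Let $J_t^{f,j}(x,u)$ be $\sigma^2$ plus the least noise-free level-$j$ cost of this system, starting at time $t$ from $\phi(x)$ with first input $u$. By (1),

$$
J_t^{f,j}(x,u)=V_t^{f,j}(x)+\big|u-z_t^{f,j}(x)\big|^2_{G_t^{f,j}} .
$$

The superscript $\star$ denotes the true decoder and system. The definitions give

$$
I\preceq G_t^{f,j}\preceq\Gamma I,\qquad J_t^{f,j}(x,u)\ge\sigma^2+|u|^2,\qquad |z_t^{f,j}|^2\le V_t^{f,j}, \tag{3}
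$$

and

$$
J_t^{f,j+1}\le J_t^{f,j}\le e^\gamma J_t^{f,j+1}. \tag{4}
$$

The inequalities (4) also hold for $V$ and for $G$. At the last time we put $V_H^{f,j}=\sigma^2+c_H^j$ for every $f$.

**Tests.** A hypothesis *passes* an episode if, for all $t$ and $j$,

$$
e^{-\gamma}J_t^{f,j}(x_t,u_t)\le c_t^j+V_{t+1}^{f,j}(x_{t+1})\le e^{\gamma}J_t^{f,j}(x_t,u_t). \tag{5}
$$

Appendix A constructs a finite class $\mathcal H$ containing an approximation $f^\circ$ of $\star$. Both $f^\circ$ and $\star$ pass every episode whose inputs have norm at most $U$.

The algorithm keeps a set $\mathcal V\subseteq\mathcal H$, with uniform measure $\nu$. This set is fixed during an episode, and the hypotheses that fail are deleted afterwards. An episode is *productive* if a fraction at least $\alpha$ of $\mathcal V$ fails, and *quiet* otherwise.

### 4.1 Agreement and refutation

For a function $g$ on $\mathcal V$, let $\langle g\rangle_p=\min\{y:\nu(g\le y)\ge p\}$ be its $p$-quantile. The first lemma concerns a single decision.

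**Lemma 1.** *Let $J^f(u)=V^f+|u-z^f|^2_{G^f}$ for $f\in\mathcal V$, where $V^f>0$ and $(1-\theta)I\preceq G^f\preceq(1+\theta)I$. Let $p\in[1/8,1/4]$, and put*

$$
W=\langle V\rangle_p,\qquad q(u)=\langle J(u)\rangle_{p-\beta}.
$$

*Suppose that $q(\bar u)\le(1+r^2/16)W$. Call the points $\bar u$ and $\bar u\pm r\sqrt{mW}\,e_a$, $a=1,\dots,m$, the probes. Say that a probe $v$ splits if $\nu\big(J(v)>e^\theta q(v)\big)\ge\alpha$.*

*Every probe has $q(v)\le(1+\frac1{4H})^2W$. If no probe splits, then some $\hat u\in\{z^f:f\in\mathcal V\}$ has the following two properties.*

*(a) $q(\hat u)\le(1+\psi^2)W$.*

*(b) Let $J(u)=V+|u-z|_G^2$ be any quadratic with $(1-\theta)I\preceq G\preceq(1+\theta)I$ and $J(v)\le e^\theta q(v)$ at all probes. Then*

$$
J(\hat u)+\tfrac12r\sqrt W\,|\hat u-z|_G\le(1+28\theta)W .
$$

*Proof.* See Appendix B. □

At time $t$ of an episode, write

$$
W_t^j=\big\langle V_t^{\cdot,j}(x_t)\big\rangle_{p_t},\qquad q_t^j(u)=\big\langle J_t^{\cdot,j}(x_t,u)\big\rangle_{p_t-\beta},\qquad C_t^j=\sigma^2+\sum_{h=t}^Hc_h^j .
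$$

The algorithm maintains the following invariant at every level $j$ in use:

$$
G_t^{f,j}\preceq e^{3\gamma}G_t^{g,j}\qquad\text{for all }t\text{ and all }f,g\in\mathcal V\cup\{\star\}. \tag{6}
$$

Lemma 1 therefore applies in input coordinates in which one member of $\mathcal V$ has $G_t^{f,j}=I$. Probes are always taken in these coordinates.

**The voting controller.** At time $t$, given the previous level $j_{t-1}$, the controller acts as follows.

1. If a fraction at least $\alpha$ of $\mathcal V$ has already failed (5) in this episode, it plays $0$ until the episode ends.
2. Otherwise, it lets $j_t$ be the least $j\ge j_{t-1}$ for which some $\bar u$ has $q_t^j(\bar u)\le(1+r^2/16)W_t^j$. It searches for $\bar u$ among $0$ and the points $z_t^{f,i}(x_t)$, with $f\in\mathcal V$ and $0\le i\le K$. Level $K$ always qualifies, by Appendix A.
3. If a probe splits at level $j_t$, it plays that probe. Otherwise it plays the point $\hat u$ of Lemma 1.

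A step of the controller is *exposing* if $J_t^{\star,j_t}(x_t,v)>e^\theta q_t^{j_t}(v)$ for some probe $v$. The learner cannot tell which steps are exposing.

**Lemma 2.** *Assume (6), and that all inputs have norm at most $U$. Suppose that an arbitrary input $u_t$ is played at time $t$, and that the controller then runs from time $t+1$ with $j_t=j$. If the episode is quiet, the following hold.*

*(a) The controller never plays a splitting probe, and it stays at level $j$. Every passing hypothesis $g$, including $\star$, satisfies*

$$
J_t^{g,j}(x_t,u_t)\le e^{H\gamma}C_t^j\le e^\theta q_t^j(u_t).
$$

*(b) If no step after $t$ is exposing, then*

$$
\sum_{h=t+1}^{H-1}\big|u_h-z_h^{\star,j}(x_h)\big|^2_{G_h^{\star,j}}\le H\psi^2C_t^j. \tag{7}
$$

*Proof.* See Appendix C. □

Part (a) also shows that playing the right probe at an exposing step makes the episode productive. Occasional random probes therefore limit the number of episodes with an exposing step.

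### 4.2 Algorithm Design

**Initialization.** Set $\mathcal V=\mathcal H$. The levels are treated in the order $k=K-1,\dots,0$. Put $\varepsilon_{(0)}=\varepsilon$, and $\varepsilon_{(k)}=1/2$ for $k>0$. For a large absolute constant $C_0$, let

$$
\lambda=\log\frac{4HK|\mathcal H|}{\delta},\qquad N_k=\left\lceil \frac{C_0H^5m^6L^{10}\lambda}{\varepsilon_{(k)}}\right\rceil,
$$

$$
\mathcal U=\{0\}\cup\{\pm\sigma e_a\}\cup\{\sigma(e_a+e_b):a<b\}.
$$

**Policy evaluation.** A *$(k,t)$-episode* has three parts.

1. Play the level-$k$ policies $\pi_0^k,\dots,\pi_{t-1}^k$ learned so far.
2. Let $j$ be the least level $j\ge k$ with $W_t^j\le20\Gamma\sigma^2$. Level $K$ qualifies. Play $u_t$ drawn uniformly from $\mathcal U$.
3. Run the voting controller from time $t+1$ with $j_t=j$.

Independently, with probability $1/2$, the episode is *audited*. In that case draw $h$ uniformly from $\{0,\dots,H-1\}$. If the controller reaches its third instruction at time $h$, replace its input by a uniformly random probe. An unaudited episode produces the record $(x_t,u_t,j,C_t^j)$.

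**Policy improvement.** Let

$$
\Lambda=120\Gamma^2\sigma^2,\qquad M=2H\sqrt{L\Lambda},\qquad \ell(y)=\min\{y^2,16M^2\}.
$$

From the records $(x,u,j,Y)$ of $N_k$ such episodes, compute

$$
\hat f_t\in\arg\min_{f\in\mathcal H}\sum\ell\big(Y-J_t^{f,j}(x,u)\big). \tag{8}
$$

Set $\pi_t^k(x)=z_t^{\hat f_t,k}(x)$ if this vector has norm at most $3\sigma$, and $\pi_t^k(x)=0$ otherwise.

> **Algorithm 1.**
>
> For $k=K-1,\dots,0$:
>
> 1. For $t=0,\dots,H-1$, run $N_k$ $(k,t)$-episodes, deleting the failed hypotheses from $\mathcal V$ after each one. Then compute $\hat f_t$ and $\pi_t^k$.
> 2. Keep only those $f\in\mathcal V$ with $e^{-\gamma}G_t^{\hat f_t,k}\preceq G_t^{f,k}\preceq e^\gamma G_t^{\hat f_t,k}$ for all $t$.
>
> Return $\hat\pi=\pi^0$. If $\mathcal V$ ever becomes empty, stop and return the zero policy.

## 5 An Example

Theorem 1 truncates the excess cost. The following example shows that this is necessary for unstable systems.

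Take $d=m=1$, $A_t=2$, $B_t=R_t=1$ and $w_t=0$. Take $Q_t=0$ for $t<H$ and $Q_H=1$. Then $P_t=4P_{t+1}/(1+P_{t+1})\le3$, so (A1) holds with $L=3$.

Let $F$ be a Bernoulli variable, and consider the two environments with $s_0=F$ and $s_0=-F$. In both, the observation is $x_t=(t,F,u_0,\dots,u_{t-1})$. The class $\Phi$ consists of the two decoders

$$
\phi_\pm(x_t)=\pm2^tF+\sum_{h<t}2^{t-1-h}u_h .
$$

**Proposition 2.** *Let $\mathbb P(F=1)=1/(2n)$. For every algorithm that uses $n$ episodes, in one of the two environments the expected suboptimality of its output is at least $(4^H-3)/(4n)$.*

*Proof.* See Appendix E. □

## 6 Conclusion

An LQ system with bounded Riccati matrices can be learned from arbitrary decodable observations with polynomially many episodes and polynomially bounded inputs. Stability, controllability, Gaussian noise and independent observations are not needed.

The result is statistical. Algorithm 1 enumerates a large hypothesis class, whereas the algorithm of Mhammedi et al. (2020) is oracle-efficient, and we have not optimized the exponents. Whether the same guarantee can be obtained with a regression oracle remains open.

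## Appendix A. The Hypothesis Class

Below, $c$ denotes an absolute constant that may change from line to line.

**Lemma 3.** *There are a finite class $\mathcal H$ and an integer $K$, with*

$$
\log|\mathcal H|\le\log|\Phi|+O\big(H^2(d+m)^2\iota\big),\qquad K=O(H\iota/\gamma),
$$

*that have the following properties.*

*(a) Every $f\in\mathcal H$ has $J_t^{f,K}(x,0)\le\sigma^2+\gamma$. Every $f\in\mathcal H\cup\{\star\}$ has $G_t^{f,K}\preceq(1+\gamma)I$.*

*(b) Some $f^\circ\in\mathcal H$ has $\|G_t^{f^\circ,j}-G_t^{\star,j}\|\le\gamma/8$ for all $t$ and $j$. Along every episode with inputs of norm at most $U$, its functions $J$ and $V$ are within $1$ of the true ones, and both $f^\circ$ and $\star$ pass.*

*Proof.* Inputs of norm at most $U$ give $|s_t|\le S:=(3L)^HU$. Compose each decoder with the projection onto the ball of radius $S$. This does not change $\phi^\star$ along such episodes.

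Measure the distance between two systems by the largest operator-norm difference of their matrices. The systems satisfying (A1) have an $\eta$-net, consisting of such systems, of size at most $(3L/\eta)^{2(H+1)(d+m)^2}$. Let $\mathcal H$ be the product of this net and the projected decoders.

Let $|s|\le S$ and $|u|\le\sqrt LS$. By (1) and (3), the optimal noise-free cost from $s$ with first input $u$ is at most $5\Gamma LS^2$, at every level. This also bounds the squared norm of each input in the optimal continuation. Apply these inputs, in open loop, to a second system at distance $\eta$. Induction over time shows that the cost changes by at most $\eta(3L)^{cH}S^2$.

By symmetry, the same bound holds for the difference of the two functions $J$. It holds for $V$ because the minimizing inputs have norm at most $\sqrt LS$. It holds for $G$ by taking $s=0$ and $|u|=1$. Choose $\eta$ so that this bound equals $\gamma/8$. Then $\log(1/\eta)=O(H\iota)$, which gives the size bound and the hypothesis $f^\circ$.

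For the tests, (1) gives, at every level,

$$
c_t+V^\star_{t+1}(x_{t+1})-J_t^\star(x_t,u_t)=2w_t'P_{t+1}(A_ts_t+B_tu_t)+|w_t|^2_{P_{t+1}}. \tag{9}
$$

Since $J_t^\star\ge\sigma^2$, the right side has absolute value at most $2\sqrt{LJ_t^\star}+L\le\frac3{16}\gamma J_t^\star$. The corresponding residual of $f^\circ$ differs from it by at most $2$, and is therefore at most $\frac\gamma2J_t^{f^\circ}$ in absolute value. Hence both hypotheses pass.

Finally, start from $|s|\le S$, play an input with $|u|\le1$, and then play zeros. The level-$0$ cost is at most $Z=2(H+1)L(3L)^{2H}S^2$. For $K=\lceil\gamma^{-1}\log(Z/\gamma)\rceil$, the level-$K$ cost is at most $|u|^2+\gamma$. This proves (a). □

## Appendix B. Proof of Lemma 1

By rescaling, assume $W=1$. Put $\rho=r\sqrt m=1/(8H)$ and $\tau=4\theta$. Each $\sqrt{J^f}$ is $\sqrt{1+\theta}$-Lipschitz, and hence so is $\sqrt q$. Thus $q(v)\le(1+2\rho)^2<2$ at every probe.

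Suppose that no probe splits. Call a quadratic whose matrix is in the stated range *regular* if $J(v)\le q(v)+\tau$ at all probes. The quadratics in (b) are regular. The irregular members of $\mathcal V$ have mass less than $(2m+1)\alpha\le\beta/2$.

Call $f\in\mathcal V$ *tight* if it is regular and $J^f(\bar u)\ge q(\bar u)$. The tight members have mass greater than $1-p+\beta/2$.

**Step 1: a tight member nearly dominates every regular quadratic.** Fix $a$, and write $v_\pm=\bar u\pm\rho e_a$. Since $2p+\beta/2<1$, some regular $g$ has $J^g(v_\pm)\ge q(v_\pm)$ for both signs. Apply to $g$ the identity

$$
J(v_+)+J(v_-)=2J(\bar u)+2\rho^2G_{aa}.
$$

This gives

$$
q(v_+)+q(v_-)\le2q(\bar u)+2\tau+2(1+\theta)\rho^2 .
$$

For a tight $f$, the same identity then gives

$$
J^f(v_\pm)\ge2q(\bar u)+2(1-\theta)\rho^2-q(v_\mp)-\tau\ge q(v_\pm)-4\tau .
$$

So every regular $J$ has $J-J^f\le5\tau$ at all the points $\bar u\pm\rho e_a$. On their convex hull, $J-J^f$ is within $2\theta\rho^2$ of an affine function. The hull contains the ball of radius $r$ about $\bar u$. Therefore

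$$
J(u)\le J^f(u)+6\tau\qquad\text{for }|u-\bar u|\le r. \tag{10}
$$

**Step 2: the choice of $\hat u$.** The set $\{V\le1\}$ has mass at least $p$, and $\{V\ge1\}$ has mass greater than $1-p$. Hence there are tight $f_0$ and $f_1$ with $V^{f_0}\le1\le V^{f_1}$. Let $\hat u=z^{f_0}$.

By (10), $J^{f_0}\ge J^{f_1}-6\tau\ge1-6\tau$ on the ball. Also, $J^{f_0}(\bar u)\le1+r^2/16+\tau$. If $|\hat u-\bar u|>r/2$, then moving a distance $r/2$ from $\bar u$ toward $\hat u$ lowers $J^{f_0}$ by at least $(1-\theta)r^2/4$. By (2), this exceeds $r^2/16+7\tau$, a contradiction. Thus $|\hat u-\bar u|\le r/2$.

**Step 3: the two properties.** Let $J$ be regular, and put $n=\nabla J(\hat u)$. Apply (10), with $f=f_0$, at the point a distance $r/2$ from $\hat u$ in the direction $n$. Any direction will do if $n=0$. We get

$$
J(\hat u)+\frac r2|n|+(1-\theta)\frac{r^2}4\le1+(1+\theta)\frac{r^2}4+6\tau .
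$$

Put $D=|\hat u-z|_G$. Since $D^2=n'G^{-1}n/4\le|n|^2$, it follows that $J(\hat u)+rD/2\le1+28\theta$. This is (b).

Now suppose also that $V\le1$. If $D\ge56\theta/r$, then (b) gives $J(\hat u)\le1$. Otherwise, $J(\hat u)=V+D^2\le1+\psi^2$. The regular members with $V\le1$ have mass at least $p-\beta$, which proves (a). □

## Appendix C. Proof of Lemma 2

We first record three facts. The level is omitted when it is fixed.

First, let $g$ pass the episode, and put $D_h^g=|u_h-z_h^g(x_h)|_{G_h^g}$. Backward induction using (5) gives

$$
J_t^g(x_t,u_t)\le e^{H\gamma}C_t,\qquad C_t\le e^{H\gamma}\Big(J_t^g(x_t,u_t)+\sum_{h=t+1}^{H-1}(D_h^g)^2\Big). \tag{11}
$$

Second, suppose that a fraction less than $\alpha$ fails the test at time $t$. Then a fraction at least $p_t-\beta-\alpha\ge p_{t+1}$ both passes it and has $J_t(x_t,u_t)\le q_t(u_t)$. Hence

$$
c_t+W_{t+1}\le e^\gamma q_t(u_t). \tag{12}
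$$

Third, *whenever the controller raises the level, some probe splits*. Suppose that $j=j_t>j_{t-1}$ and that no probe splits. By (4), Lemma 1(a) and (2),

$$
q_t^{j-1}(\hat u)\le e^\gamma(1+\psi^2)W_t^j\le(1+r^2/16)W_t^{j-1}.
$$

This contradicts the minimality of $j$.

**Proof of (a).** We show by backward induction on $t$, for all starting levels, that no later step splits or raises the level, and that

$$
C_t\le e^{(H-t)(\gamma+\psi^2)}q_t(u_t). \tag{13}
$$

Together with (11) and (2), this gives (a). For $t=H-1$, (13) follows from (12), because $W_H=C_H$.

For $t<H-1$, apply the induction hypothesis at time $t+1$, with level $j_{t+1}$. Every passing hypothesis has $J_{t+1}(x_{t+1},u_{t+1})\le e^\theta q_{t+1}(u_{t+1})$. The episode is quiet, so $u_{t+1}$ is not a splitting probe.

Hence no probe splits at time $t+1$, the level is not raised, and $q_{t+1}(u_{t+1})\le(1+\psi^2)W_{t+1}$. Therefore

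$$
C_t=c_t+C_{t+1}\le e^{(H-t-1)(\gamma+\psi^2)+\psi^2}(c_t+W_{t+1}),
$$

and (12) gives (13).

**Proof of (b).** Write $D_h=D_h^\star$. We prove $D_h^2\le\psi^2C_h$ by backward induction on $h>t$. Since $C_h$ is nonincreasing in $h$, the induction hypothesis and (2) give $\sum_{i>h}D_i^2\le\theta C_h$.

A fraction greater than $1-\alpha$ passes, so (11) gives $W_h\le e^{H\gamma}C_h$. By (13) and Lemma 1(a), $C_h\le2W_h$. Step $h$ is not exposing, so Lemma 1(b) applies to $\star$. Combining it with the second inequality in (11),

$$
\begin{aligned}
\tfrac12r\sqrt{W_h}\,D_h&\le(1+28\theta)W_h-J_h^\star(x_h,u_h)\\
&\le\big((1+28\theta)e^{\theta/4}-e^{-\theta/4}\big)C_h+\sum_{i>h}D_i^2\le30\theta C_h .
\end{aligned}
$$

Thus $D_h\le60\sqrt2\,(\theta/r)\sqrt{C_h}\le\psi\sqrt{C_h}$. Summing the squares proves (7). □

## Appendix D. Proof of Theorem 1

We use a standard consequence of the inequality of Freedman (1975). Let $(X_i)$ be adapted, and let $\mathbb E_i$ denote expectation given the past. Suppose that $|X_i|\le R$ and $\mathbb E_iX_i^2\le R\,\mathbb E_iX_i$. Then for $\lambda\ge1$, with probability at least $1-e^{-\lambda}$,

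$$
\sum_i\mathbb E_iX_i\le2\sum_iX_i+cR\lambda,\qquad \sum_iX_i\le2\sum_i\mathbb E_iX_i+cR\lambda. \tag{14}
$$

**Step 1: the inputs are bounded.** While level $k$ is treated, any two members of $\mathcal V$ have matrices $G_t^{\cdot,j}$ within a factor $e^{2\gamma}$ for every $j>k$. This follows from the pruning step and Lemma 3(a). By (4), they are within $e^{3\gamma}$ at level $k$. So the controller is always well defined.

In a $(k,t)$-episode, the inputs up to time $t$ have norm at most $3\sigma$. By (3), a hypothesis with $V_t^j\le20\Gamma\sigma^2$ has $J_t^j(x_t,u_t)\le100\Gamma^2\sigma^2$. Thus

$$
q_t^j(u_t)\le100\Gamma^2\sigma^2. \tag{15}
$$

Raising the level does not increase $W$. Until the controller switches to zeros, (12) and Lemma 1 therefore give

$$
q_h^{j_h}(u_h)\le e^{H\gamma}\left(1+\tfrac1{4H}\right)^{2H}100\Gamma^2\sigma^2\le U^2 .
$$

This holds in audited episodes as well. By (3), $|u_h|\le U$, so Lemma 3(b) applies to every episode.

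We now argue by induction over the levels. Assume that, when level $k$ begins, $f^\circ\in\mathcal V$ and (6) holds for all $j\ge k$. For $k=K-1$, this follows from Lemma 3(a) and (4). Fix $t$, condition on everything before the $(k,t)$-episodes, and index these episodes by $i=1,\dots,N$, where $N=N_k$.

**Step 2: few records are corrupted.** Call an unaudited episode *accurate* if it is quiet and satisfies (7). Call it *corrupted* otherwise.

The hypothesis $f^\circ$ never fails a test, so at most $\lambda/\alpha$ episodes are productive.

Let $a_i$ be the conditional probability that episode $i$, run without an audit, has an exposing step. Couple the audited and unaudited runs until the audit time. With probability at least $a_i/(2H(2m+1))$, an audit occurs at the first exposing step and chooses a probe $v$ with $J^\star(v)>e^\theta q(v)$. By Lemma 2(a), applied at that step, the episode is then productive. Hence

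$$
a_i\le6Hm\,\mathbb P_i(\text{productive}).
$$

By Lemma 2(b), a corrupted episode is productive or has an exposing step. Thus

$$
\mathbb P_i(\text{corrupted})\le\mathbb P_i(\text{productive})+\frac{a_i}2\le4Hm\,\mathbb P_i(\text{productive}).
$$

Two applications of (14) show that, with probability at least $1-2e^{-\lambda}$,

$$
\sum_i\mathbb P_i(\text{corrupted})+\#\{\text{corrupted episodes}\}\le cH^2m^2\lambda. \tag{16}
$$

**Step 3: accurate records are nearly unbiased.** Let $j$ be the level chosen at time $t$ of episode $i$, and let $Y_i=C_t^j$. Let $P^j_h$ be the true Riccati matrices at that level. Define

$$
\xi_i=\sum_{h=t}^{H-1}2w_h'P_{h+1}^j(A_hs_h+B_hu_h)\,\mathbf 1\big\{J_h^{\star,j}(x_h,u_h)\le\Lambda\big\}.
$$

Then $|\xi_i|\le M$. By (A2), $\xi_i$ has mean zero given the earlier episodes, $x_t$, $u_t$ and the audit coin.

On an accurate episode, (15), Lemma 2(a) and (11) show that $C_t^j\le\Lambda$ and that all the indicators equal $1$. Summing (9) and using (7) gives

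$$
\big|Y_i-J_t^{\star,j}(x_t,u_t)-\xi_i\big|\le b:=H\psi^2\Lambda+HL. \tag{17}
$$

Call $x_t$ *small* if $V_t^{\star,k}(x_t)\le2\sigma^2$. We claim that

$$
j=k\ \text{ on every accurate episode in which }x_t\text{ is small.} \tag{18}
$$

Indeed, (3) and (4) give $J_t^{\star,j}(x_t,u_t)\le10\Gamma\sigma^2$. Then (11) and (7) give $C_t^j\le11\Gamma\sigma^2$. The episode is quiet, so $W_t^j\le e^{H\gamma}C_t^j\le12\Gamma\sigma^2$. If $j>k$, the minimality of $j$ and (4) would give $W_t^j>20e^{-\gamma}\Gamma\sigma^2$, a contradiction.

**Step 4: regression.** Let $I_i$ indicate that episode $i$ is unaudited. Put

$$
e_i^f=\big(J_t^{f,j}-J_t^{\star,j}\big)(x_t,u_t),\qquad X_i^f=I_i\big(\ell(\xi_i-e_i^f)-\ell(\xi_i)\big).
$$

If $|e_i^f|\le3M$, the difference of losses equals $(e_i^f)^2-2e_i^f\xi_i$. Otherwise it lies in $[3M^2,16M^2]$. Consequently $|X_i^f|\le25M^2$, and

$$
\mathbb E_iX_i^f\ge\mathbb E_i\big[I_i\min\{(e_i^f)^2,M^2\}\big],\qquad \mathbb E_i(X_i^f)^2\le25M^2\,\mathbb E_iX_i^f .
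$$

The loss $\ell$ is $8M$-Lipschitz and bounded by $16M^2$. Compare $\hat f=\hat f_t$ with $f^\circ$ in (8). By (17) and $|e_i^{f^\circ}|\le1$,

$$
\sum_iX_i^{\hat f}\le32M^2\,\#\{\text{corrupted episodes}\}+16M(b+1)N .
$$

Define $E_f(x)=\max_{u\in\mathcal U}|J_t^{f,k}(x,u)-J_t^{\star,k}(x,u)|$ and

$$
\mathcal E(f)=\mathbb E\big[\mathbf 1\{x_t\text{ is small}\}\min\{E_f(x_t)^2,M^2\}\big].
$$

Here $x_t$ is generated by $\pi_0^k,\dots,\pi_{t-1}^k$, so its law is the same in all $N$ episodes. Since $|\mathcal U|\le4m^2$, (18) gives

$$
\mathbb E_iX_i^f\ge\frac{\mathcal E(f)}{8m^2}-M^2\,\mathbb P_i(\text{corrupted}).
$$

Apply (14) to every $f\in\mathcal H$, and use (16). With probability at least $1-(|\mathcal H|+2)e^{-\lambda}$,

$$
\mathcal E(\hat f)\le cm^2\left(\frac{M^2H^2m^2\lambda}{N}+M(b+1)\right).
$$

The parameter choices give $M/\sigma\le cHL^{7/2}$ and $(b+1)/\sigma\le cH^4m^2L^7\theta$. Therefore, for $C_0$ large and $c_0$ small,

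$$
\frac{16\Gamma m^2}{\sigma^2}\,\mathcal E(\hat f)\le c\left(\frac{H^4m^6L^{10}\lambda}{N}+H^5m^6L^{14}\theta\right)\le\frac{\varepsilon_{(k)}}{H}. \tag{19}
$$

**Step 5: from values to inputs.** Omit the indices $t$ and $k$. Finite differences on $\mathcal U$ bound each entry of $G^f-G^\star$ by $2E_f/\sigma^2$, and each entry of $G^fz^f-G^\star z^\star$ by $E_f/(2\sigma)$. Hence

$$
\|G^f-G^\star\|\le\frac{2mE_f(x)}{\sigma^2},\qquad |G^fz^f(x)-G^\star z^\star(x)|\le\frac{\sqrt m\,E_f(x)}{2\sigma}. \tag{20}
$$

If $x$ is small, then $|z^\star|\le\sqrt2\,\sigma$. Since $G^f\succeq I$, (20) gives $|z^f-z^\star|\le4mE_f/\sigma$.

Put $\zeta_t=|z^{\hat f}(x_t)-z^\star(x_t)|^2_{G^\star}$. Because $M\ge\sigma$, (19) implies

$$
\mathbb E\big[\mathbf 1\{x_t\text{ is small}\}\min\{\zeta_t,1\}\big]\le\frac{\varepsilon_{(k)}}H. \tag{21}
$$

Now run $\pi^k$ for a whole episode, and let $\Delta^k$ be its level-$k$ excess cost. Suppose that the excess accumulated before time $t$ is at most $1$. Then (1) and the triangle inequality give

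$$
|s_t|_{P_t^k}\le\sqrt L+t(1+\sqrt L)\le\sigma,
$$

so $x_t$ is small. If also $\zeta_t\le1$, then $|z^{\hat f}(x_t)|\le3\sigma$, and the policy plays this vector. Induction on $t$ now shows that

$$
\min\{\Delta^k,1\}\le\sum_{t=0}^{H-1}\mathbf 1\{x_t\text{ is small}\}\min\{\zeta_t,1\}.
$$

Indeed, if the right side is less than $1$, then every $x_t$ is small and the two sides are equal. By (21),

$$
\mathbb E^{\pi^k}\min\{\Delta^k,1\}\le\varepsilon_{(k)}. \tag{22}
$$

**Step 6: the next level.** By (22), each $x_t$ is small with probability at least $1/2$. By (19), some $x$ therefore has $E_{\hat f_t}(x)\le\sigma$. Then (20) gives

$$
\big\|G_t^{\hat f_t,k}-G_t^{\star,k}\big\|\le\frac{2m}\sigma\le\frac\gamma8 .
$$

All these matrices are at least $I$. So, by Lemma 3(b), both $\star$ and $f^\circ$ satisfy the pruning condition. After pruning, the members of $\mathcal V\cup\{\star\}$ agree within $e^{2\gamma}$ at level $k$, and within $e^{3\gamma}$ at level $k-1$. This completes the induction.

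The total failure probability is at most $HK(|\mathcal H|+2)e^{-\lambda}\le\delta$. At $k=0$, (22) is the required guarantee. The number of episodes is $H\sum_kN_k$. Substituting $K=O(H^8m^6L^{14}\iota/\varepsilon)$ and the bound on $\log|\mathcal H|$ gives the stated sample size. Step 1 gives the stated input bound. □

## Appendix E. Proofs of Theorem 2 and the Propositions

**Proof of Theorem 2.** Subtract the optimal trajectory from the trajectory of $\hat\pi$. The difference is a noise-free trajectory starting at $0$. At time $t$, its input deviates from the optimal feedback by $u_t-z_t$. By (1), its total cost is exactly $\Delta$.

The square root of the total cost is a seminorm on trajectories, so $|\sqrt{\mathcal C}-\sqrt{\mathcal C^\star}|\le\sqrt\Delta$. Theorem 1 and Markov's inequality give $\mathbb P(\Delta>\varepsilon_1^2)\le\varepsilon_2$. □

**Proof of Proposition 1.** Condition each of $s_0,w_0,\dots,w_{H-1}$ on having norm at most $\kappa\ge1$. By symmetry, they remain independent and centered. Divide states, decoders and inputs by $\kappa$, and costs by $\kappa^2$. The resulting environment satisfies (A1)–(A3) with the same matrices.

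Apply Theorem 1 with accuracy $\varepsilon/(2\kappa^2)$ and failure probability $\delta/2$, and let $n$ be the number of episodes. In the original units, the output has $\mathbb E\min\{\Delta,1\}\le\varepsilon/2$ in the conditioned environment.

A centered Gaussian vector with covariance at most $I$ satisfies $\mathbb P(|w|^2>2d+3y)\le e^{-y}$. Take

$$
\kappa^2=c\left(d+\log\frac{2HmdL\log(3|\Phi|)}{\varepsilon\delta}\right)
$$

with $c$ large. The two environments can then be coupled so that all $n$ training episodes agree with probability at least $1-\delta/2$. A test episode agrees with probability at least $1-\varepsilon/2$. The claim follows. □

**Proof of Proposition 2.** With probability at least $1/2$, every training episode has $F=0$. On this event, the output has the same law in both environments.

In a test episode with $F=1$, the observations and costs before time $H$ do not reveal the sign of $s_0$. So $y=\sum_{h<H}2^{H-1-h}u_h$ has the same law in both environments. The average of the two terminal costs is

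$$
\tfrac12(y+2^H)^2+\tfrac12(y-2^H)^2\ge4^H,
$$

while the optimal cost is at most $3$. The excess cost is nonnegative in all other cases. The expected suboptimality, averaged over the two environments, is therefore at least $\frac12\cdot\frac1{2n}(4^H-3)$. □
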